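\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hit}[1]{\langle #1\rangle}
\DeclareMathOperator{\core}{core}

\title{On the Approximation of Convex Games by Reward-Penalty-Selection Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a reward-penalty-selection (RPS) game, a coalition earns a reward for each reward set that it contains and pays a penalty for each penalty set that it meets. Gr\"af, Heller and Krumke characterized the core of such a game by the saturating flows in a profit sharing graph. We extend this characterization, in approximate form, to all convex games. Every convex game with $n$ players has a profit sharing graph with $O(n^3)$ nodes and real capacities such that each saturating flow induces a core element, and the induced payments contain a copy of the whole core shrunk by a factor of $O(n^{1/3}\log^5 n)$. By a known lower bound, the exponent $1/3$ is optimal for profit sharing graphs of any size. We also show that monotone submodular functions are approximated by coverage functions within $O(n^{1/3}\log^2 n)$, and symmetric submodular functions by hypergraph cut functions within $O(n^{1/3}\log^5 n)$, where all functions vanish on the empty set. This improves the earlier factors $O(\sqrt n\log n)$ and $O(n)$. Our results concern existence, and no polynomial time construction is claimed.
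\end{abstract}

\section{Introduction}

Consider a group of firms that pool their resources and have to divide the joint profit. Usually many divisions are stable, in the sense that no subgroup gains by leaving. To negotiate among them, the firms need a manageable description of their options, and a list with one condition per subgroup is far too long. A network whose flows are stable divisions is much more useful, since costs and bounds on individual payments can then be handled by flow algorithms.

Formally, the firms are the players $N$ of a cooperative game $v$, and the stable divisions form its \emph{core}. Gr\"af, Heller and Krumke~\cite{GHK} found such a network for the \emph{reward-penalty-selection games} (RPS games), which have the form
\begin{align}
w(S)=\sum_{A:\,A\subseteq S}a_A-\sum_{B:\,B\cap S\neq\emptyset}b_B \label{eq:rps}
\end{align}
with non-negative rewards $a_A$ and penalties $b_B$. Their main theorem, which builds on Ackermann et al.~\cite{AEKS}, identifies the core with the payments induced by flows in a \emph{profit sharing graph}. They also observed that RPS games are convex, and that some convex game with four players is not an RPS game. Arbitrary auxiliary nodes do not suffice to represent all convex games exactly either (cf.~\cite{ZCJ}).

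We ask how much of the flow characterization survives for an arbitrary convex game $v$ with $n$ players. Our main result, Theorem~\ref{thm:main}, provides an RPS game $w$ with $O(n^3)$ sets and a vector $z\in\core(w)$ such that
\begin{align}
\core(w)\subseteq\core(v)\subseteq z+\alpha\,(\core(w)-z) \label{eq:sandwich}
\end{align}
with $\alpha=O(n^{1/3}\log^5n)$. The payments induced by flows are thus exactly efficient and exactly stable in $v$. The factor $\alpha$ only measures how much of the core they reach. Up to the logarithmic factors, no RPS game can do better in the worst case.

The closest earlier work is on the approximation of submodular functions. Goemans et al.~\cite{GHIM} approximated every monotone submodular function within $O(\sqrt n\log n)$ by a function with a short description. Balcan and Harvey~\cite{BH} showed that descriptions of polynomial size must lose a factor of $n^{1/3}$, up to logarithms (cf.\ also~\cite{BDFKNR}). Devanur et al.~\cite{DDSSS} proved the upper bound $O(\sqrt n\log n)$ and the lower bound $\Omega(n^{1/3}/\log^2n)$ for approximation by coverage functions, which correspond to RPS games without rewards. They also approximated symmetric submodular functions by graph cuts within $O(n)$ and asked about hypergraph cuts. For these, Beideman et al.~\cite{BCCX} proved the lower bound $\Omega(n^{1/3}/\log^2n)$. We are not aware of upper bounds with smaller exponents for any of these three problems. We show that the correct exponent is $1/3$ in each of them. Our contribution consists of the upper bounds. The lower bounds are taken from the papers above, and we reduce the number of sets by known sparsification theorems (cf.~\cite{CKN,KK}).

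Section~\ref{sec:games} contains the definitions and basic tools. In Section~\ref{sec:penalty} we approximate monotone functions using penalty sets only. In Section~\ref{sec:core} we reduce general convex games to this case and prove the main theorem. Section~\ref{sec:outlook} lists some open questions.

\section{Convex Games and RPS Games}\label{sec:games}

Throughout, $N$ is a set of $n\geq2$ players and $L\coloneqq\log_2(2n)$. All set functions are real-valued and vanish on the empty set. We identify a vector $x$ with the additive function $x(S)=\sum_{i\in S}x_i$. A game $v\colon2^N\to\R$ is \emph{convex} if $-v$ is submodular. Its core is the set of all $p\in\R^N$ with $p(N)=v(N)$ and $p(S)\geq v(S)$ for all $S\subseteq N$.

\begin{definition}[RPS Games and Profit Sharing Graphs~\cite{GHK}]
An \emph{RPS game} is a game of the form~\eqref{eq:rps} with non-empty reward sets $A$, non-empty penalty sets $B$ and real weights $a_A,b_B\geq0$. Its \emph{profit sharing graph} has a node for each player, each reward set and each penalty set, and four more nodes $s,t,\overline s,\overline t$. The edges are
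\begin{enumerate}[(i)]
\item $(s,A)$ with capacity $a_A$ and $(B,t)$ with capacity $b_B$,
\item $(s,\overline s)$ with capacity $\sum_Bb_B$ and $(\overline t,t)$ with capacity $\sum_Aa_A$,
\item $(A,i)$ for $i\in A$, $(i,B)$ for $i\in B$, $(\overline s,i)$ and $(i,\overline t)$ for $i\in N$, and $(\overline s,\overline t)$, all with infinite capacity.
\end{enumerate}
A feasible $s$-$t$-flow $\xi$ is \emph{saturating} if its value is $\sum_Aa_A+\sum_Bb_B$. It \emph{induces} the payments $p_i=\xi(i,\overline t)-\xi(\overline s,i)$.
\end{definition}

RPS games form a convex cone. Using singleton sets, we see that this cone contains all additive games. The weights in~\cite{GHK} are integers, so we include a short proof of the flow characterization for real weights.

\begin{theorem}[Core Elements of RPS Games~\cite{GHK}]\label{thm:ghk}
The core of an RPS game is the set of payment vectors induced by saturating flows.
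\end{theorem}
\begin{proof}
The core of a sum of convex games is the Minkowski sum of their cores (cf.~\cite{Fuj}). Hence the core of~\eqref{eq:rps} consists of the vectors
\begin{align}
\sum_Aa_Ax^A-\sum_Bb_By^B, \label{eq:decomposition}
\end{align}
where $x^A$ and $y^B$ are probability vectors supported on $A$ and $B$. A saturating flow exhausts all edges at $s$ and $t$. By flow conservation at the players, it induces a vector of this form. Conversely, we induce~\eqref{eq:decomposition} by sending $a_Ax^A_i$ units along $s,A,i,\overline t,t$ and $b_By^B_i$ units along $s,\overline s,i,B,t$.
\end{proof}

It is convenient to work with submodular functions $f$ on a ground set $V\subseteq N$. We write $f(S\mid U)\coloneqq f(S\cup U)-f(U)$. A \emph{base} of $f$ is a vector $x$ with $x(S)\leq f(S)$ for all $S$ and $x(V)=f(V)$. We use the following standard facts (cf.~\cite{Fuj}). For every chain of sets there is a base that agrees with $f$ on the chain. Bases of monotone functions are non-negative. If $f\geq0$ and $W\subseteq V$, then
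\begin{align}
Z\mapsto\min\{f(Y):Z\cap W\subseteq Y\subseteq W\} \label{eq:closure}
\end{align}
is monotone and submodular.

A \emph{weighting} $\mu$ on $V$ assigns a weight $\mu_T\geq0$ to every $T\subseteq V$. We write $\mu\{\cdots\}$ for the total weight of a family of sets, and
\[
\mu(f)\coloneqq\sum_T\mu_Tf(T),\qquad \mu\hit A\coloneqq\mu\{T:T\cap A\neq\emptyset\}.
\]
The \emph{growth process} of $\mu$ is defined as follows. Each set $T$ arrives at the times of an independent Poisson process of rate $\mu_T$, and $U_t$ is the union of the sets that have arrived by time $t$. The first part of the next lemma is the convexity of the Lov\'asz extension~\cite{Lov}.

\begin{lemma}\label{lem:tools}
Let $f$ be submodular on $V$ and let $\mu$ be a weighting on $V$.
\begin{enumerate}[(i)]
\item If $y=\sum_T\mu_T\one_T$, then $\int_0^\infty f(\{i:y_i\geq t\})\,dt\leq\mu(f)$.
\item For every $S\subseteq V$ the growth process of $\mu$ satisfies
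\[
\frac{d}{dt}\,\E f(S\mid U_t)\leq-\sum_T\mu_T\,\E f(S\cap T\mid U_t),
\]
with equality for $S=V$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a base $x$ that agrees with $f$ on the level sets of $y$. The integral equals $\sum_ix_iy_i=\sum_T\mu_Tx(T)\leq\mu(f)$.

(ii) The derivative equals $\sum_T\mu_T\,\E[f(S\mid U_t\cup T)-f(S\mid U_t)]$. Submodularity for the sets $S\cup U$ and $T\cup U$ gives
\[
f(S\mid U\cup T)-f(S\mid U)\leq-f(S\cap T\mid U),
\]
and this is an identity for $S=V$.
\end{proof}

\section{Approximation by Penalty Sets}\label{sec:penalty}

A \emph{coverage function} is a function $c(S)=\sum_{B:\,B\cap S\neq\emptyset}b_B$ with $b_B\geq0$. Equivalently, $-c$ is an RPS game without rewards. In this section we approximate a monotone submodular function $f$ by such a function. We call a set $S$ \emph{$\beta$-independent} if $f(Z)\geq\beta|Z|$ for all $Z\subseteq S$.

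The exponent $1/3$ arises in the following lemma. As in the analysis of random sampling in matroids (cf.~\cite{Kar}), we follow the value that a set retains while a random sample grows. We use this to bound a sum of squared marginals from above and from below.

\begin{lemma}\label{lem:cube}
Let $f$ be monotone and submodular on $V\subseteq N$, let $\beta>0$, and let $\nu$ be a probability distribution on $\beta$-independent sets of size $k\geq1$. If a weighting $\mu$ satisfies $\nu\hit A\leq\mu\hit A$ for all $A\subseteq V$, then
\[
\mu(f)\geq\frac{\beta k}{13\,n^{1/3}}.
\]
\end{lemma}
\begin{proof}
We scale $f$ so that $\beta=1$ and put $K\coloneqq\mu(f)$. Some set of positive $\mu$-weight meets a $1$-independent set, so $K>0$.

We first discard the expensive sets. Let $\mu'$ be the restriction of $\mu$ to the sets $T$ with $f(T)\leq4K$. The discarded weight is at most $1/4$. Choose $A_0$ to maximize $\nu\hit A-2\mu'\hit A$. Comparison with $A=\emptyset$ gives
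\[
\nu\hit{A_0}\geq2\mu'\hit{A_0}\geq2\nu\hit{A_0}-\tfrac12,
\]
so $\nu\hit{A_0}\leq1/2$. Hence the restriction $\nu'$ of $\nu$ to the sets disjoint from $A_0$ has total weight at least $1/2$. By the choice of $A_0$, every $A\subseteq V$ satisfies
\begin{align}
\nu'\hit A=\nu\hit{A\cup A_0}-\nu\hit{A_0}\leq2\bigl(\mu'\hit{A\cup A_0}-\mu'\hit{A_0}\bigr)\leq2\mu'\hit A. \label{eq:pruned}
\end{align}
Let $U_t$ be the growth process of $\mu'$, and define
\[
x_i\coloneqq\nu'\hit{\{i\}},\qquad W_t\coloneqq\{i:f(\{i\}\mid U_t)\geq\tfrac12\},\qquad Q_t\coloneqq\sum_{i\in W_t}x_i^2.
\]

For the lower bound on $Q_t$, let $S$ be $1$-independent and $Z=S\setminus W_t$. Then $|Z|\leq f(Z)\leq f(U_t)+|Z|/2$, so $|Z|\leq2f(U_t)$. Subadditivity gives $\E f(U_t)\leq tK$. For $t\leq\tau\coloneqq k/(4K)$ we obtain
\[
\E\,x(W_t)=\sum_S\nu'_S\,\E|S\cap W_t|\geq\tfrac12(k-2tK)\geq\frac k4.
\]
By the inequalities of Cauchy--Schwarz and Jensen,
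\begin{align}
\int_0^\tau\E Q_t\,dt\geq\tau\,\frac{k^2}{16n}=\frac{k^3}{64nK}. \label{eq:lower}
\end{align}

For the upper bound, let $T$ be in the support of $\mu'$. Every $1$-independent set $S$ satisfies $|S\cap T|\leq f(T)\leq4K$. Together with~\eqref{eq:pruned}, this gives
\[
x(T\cap W_t)=\sum_S\nu'_S\,|S\cap T\cap W_t|\leq4K\,\nu'\hit{T\cap W_t}\leq8K\,\mu'\hit{T\cap W_t}.
\]
Inequality~\eqref{eq:pruned} also gives $x_i\leq2\mu'\hit{\{i\}}$, and therefore
\[
Q_t\leq2\sum_T\mu'_T\,x(T\cap W_t)\leq16K\sum_T\mu'_T\,\mu'\hit{T\cap W_t}.
\]
For any set $T'$, the value $f(T\cap T'\mid U_t)$ is non-negative, and it is at least $1/2$ if $T'$ meets $T\cap W_t$. Thus Lemma~\ref{lem:tools}(ii) yields
\[
\frac d{dt}\,\E f(T\mid U_t)\leq-\tfrac12\,\E\,\mu'\hit{T\cap W_t}.
\]
The quantity $f(T\mid U_t)$ starts at $f(T)$ and stays non-negative. It follows that $\int_0^\tau\E\,\mu'\hit{T\cap W_t}\,dt\leq2f(T)$, and hence
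\begin{align}
\int_0^\tau\E Q_t\,dt\leq32K\,\mu'(f)\leq32K^2. \label{eq:upper}
\end{align}
Now~\eqref{eq:lower} and~\eqref{eq:upper} give $k^3\leq2048\,nK^3\leq13^3nK^3$.
\end{proof}

\begin{theorem}[Coverage Approximation]\label{thm:coverage}
Let $\alpha_0\coloneqq78\,n^{1/3}L^2$. For every monotone submodular function $f$ on $V\subseteq N$ there is a coverage function $c$ with $c\leq f\leq\alpha_0c$.
\end{theorem}
\begin{proof}
Let $\beta$ range over all powers $2^j$ with $j\in\mathbb Z$, and let $k$ range over the at most $L$ powers of two between $1$ and $n$. Fix $\beta$ and $k$, and put $\theta\coloneqq\beta k/(13n^{1/3})$. We claim that there is a coverage function $c_{\beta,k}\leq f$ such that
\begin{enumerate}[(a)]
\item $c_{\beta,k}(S)\geq\theta$ for every $\beta$-independent set $S$ of size $k$,
\item $c_{\beta,k}(\{i\})=0$ whenever $f(\{i\})<\beta$,
\item $c_{\beta,k}(V)\leq\beta n^2$.
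\end{enumerate}
If there is no set as in (a), take $c_{\beta,k}=0$. Otherwise, maximize the least value on these sets over all coverage functions below $f$. This is a linear program in the penalties. Its dual minimizes $\mu(f)$ over the pairs $(\mu,\nu)$ of Lemma~\ref{lem:cube}, so an optimal solution satisfies (a).

To obtain (b), delete the players with $f(\{i\})<\beta$ from all penalty sets. They lie in no $\beta$-independent set, so (a) is preserved. To obtain (c), consider the players one by one. If $c_{\beta,k}(\{i\})>\theta$, move weight from sets $B\ni i$ to the sets $B\setminus\{i\}$ until equality holds, and discard empty sets. No value increases, the values of sets without $i$ do not change, and sets with $i$ keep a value of at least $\theta$. In the end $c_{\beta,k}(V)\leq n\theta\leq\beta n^2$. This proves the claim.

Let $\tilde c\coloneqq\sum_{\beta,k}c_{\beta,k}$. Fix a non-empty set $T$ and let $M\coloneqq\max_{i\in T}f(\{i\})\leq f(T)$. For fixed $k$, the terms with $\beta>M$ vanish at $T$ by (b). The terms with $\beta\leq M/n^2$ sum to at most $2M$ by (c). There are at most $2\log_2n+1$ other terms, and each is at most $f(T)$. Thus the series converges to a coverage function, and
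\[
\tilde c(T)\leq L(2L+1)f(T)\leq3L^2f(T).
\]

Conversely, let $x\geq0$ be a base of the restriction of $f$ to $T$. The set $T_\beta\coloneqq\{i\in T:x_i\geq\beta\}$ is $\beta$-independent. If it is non-empty, it has a subset whose size is a power of two and at least $|T_\beta|/2$. By (a),
\[
\tilde c(T)\geq\sum_\beta\frac{\beta|T_\beta|}{26\,n^{1/3}}\geq\frac{x(T)}{26\,n^{1/3}}=\frac{f(T)}{26\,n^{1/3}}.
\]
Hence $c\coloneqq\tilde c/(3L^2)$ is as required.
\end{proof}

\begin{corollary}\label{cor:sketch}
Every monotone submodular function on $N$ is approximated within a factor of $O(n^{1/3}\log^2n)$ by a coverage function with $O(n\log n)$ penalty sets.
\end{corollary}
\begin{proof}
Add a new element to every penalty set of $c$. On subsets of $N$, the cut function of the resulting weighted hypergraph equals $c$. Chen, Khanna and Nagda~\cite{CKN} proved that every weighted hypergraph on $n$ vertices has a reweighted subhypergraph with $O(\varepsilon^{-2}n\log n)$ hyperedges that preserves all cuts within $1\pm\varepsilon$. We apply this with $\varepsilon=1/3$.
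\end{proof}

If the values of $f$ are integers of polynomial bit length, rounding the penalties gives a description with polynomially many bits. Corollary~\ref{cor:sketch} therefore matches the lower bound of~\cite{BH} up to logarithmic factors.

\section{Core Elements of Convex Games}\label{sec:core}

Theorem~\ref{thm:coverage} does not by itself give~\eqref{eq:sandwich}, because it does not preserve the value of the grand coalition. In this section we split the players recursively and apply it only to the interaction between the two sides of each split. We argue on the dual side, where efficiency leads to the balanced collections of Bondareva and Shapley (cf.~\cite{Sha}).

\begin{definition}[Balanced Weightings]
A weighting $\mu$ on $V$ is \emph{balanced} if $\mu\hit{\{i\}}$ has the same value $\deg\mu$ for all $i\in V$. In this case we put
\[
\mu[f]\coloneqq\mu(f)-(\deg\mu)f(V),\qquad d_\mu(i,j)\coloneqq\mu\{T:i\in T,\ j\notin T\}.
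\]
We say that $\mu$ \emph{dominates} a balanced weighting $\nu$ if, for all $r\in V$ and $A\subseteq V$,
\begin{align}
\nu\{S:r\notin S,\ S\cap A\neq\emptyset\}&\leq\mu\{S:r\notin S,\ S\cap A\neq\emptyset\}, \label{eq:dom1}\\
\nu\{S:r\in S,\ A\not\subseteq S\}&\leq\mu\{S:r\in S,\ A\not\subseteq S\}. \label{eq:dom2}
\end{align}
\end{definition}

The function $d_\mu$ satisfies the triangle inequality, and it is symmetric because $\mu$ is balanced. For submodular $f$ we have $\mu[f]\geq0$ by Lemma~\ref{lem:tools}(i). We also use the \emph{width}
\[
g_f(S)\coloneqq f(S)+f(V\setminus S)-f(V)\geq0.
\]
Neither $\mu[f]$ nor $g_f$ changes when an additive function is added to $f$.

A small value of $\mu[f]$ says that the sets in $\mu$ are cheap, while their complements may be expensive. The next lemma nevertheless finds a separating set that is cheap together with its complement. It was suggested by Razborov's bound on submodular complexity measures~\cite{Raz}, in which the complements are assumed to be cheap as well.

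\begin{lemma}[Separation]\label{lem:separation}
Let $f$ be submodular and $\mu$ balanced on $V\subseteq N$. Let $X,Y\subseteq V$ be non-empty, with $d_\mu(i,j)\geq\delta>0$ for all $i\in X$ and $j\in Y$. Then there is a set $G$ with $X\subseteq G\subseteq V\setminus Y$ and
\[
g_f(G)\leq\frac{6L}{\delta}\,\mu[f].
\]
\end{lemma}
\begin{proof}
Let $\lambda(f)$ be the minimum of $g_f(G)$ over $X\subseteq G\subseteq V\setminus Y$. For a balanced weighting $\gamma$ of degree $1$, put
\[
\theta(\gamma)\coloneqq\max_{i\in X,\,j\in Y}\gamma\{T:i,j\in T\}.
\]
We show by induction on $q\geq0$ that, for all such $\gamma$ and all submodular $f$,
\begin{align}
\theta(\gamma)^{2^q}\leq\frac1{2n}\quad\Longrightarrow\quad\lambda(f)\leq(3\cdot2^q-1)\,\gamma[f]. \label{eq:induction}
\end{align}
This implies the lemma. Indeed, $\gamma=\mu/\deg\mu$ has $\theta(\gamma)\leq1-\delta/\deg\mu$. As $\delta\leq\deg\mu$, there is a $q\geq0$ with $L\leq2^q\delta/\deg\mu<2L$. Then $\theta(\gamma)^{2^q}\leq e^{-L}\leq1/(2n)$, and~\eqref{eq:induction} gives the stated bound.

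Let $q=0$ and put $y\coloneqq\sum_{T:\,T\cap X\neq\emptyset}\gamma_T\one_T$. Then $y=1$ on $X$ and $y\leq n\theta(\gamma)\leq1/2$ on $Y$. The remaining sets of $\gamma$ sum to $\one_V-y$. Applying Lemma~\ref{lem:tools}(i) to both parts of $\gamma$ gives
\[
\int_0^1g_f(\{i:y_i\geq t\})\,dt\leq\gamma[f].
\]
The integrand is non-negative, and it is at least $\lambda(f)$ for $t>1/2$. Hence $\lambda(f)\leq2\gamma[f]$.

Now let $q\geq1$. Define $\gamma^*$ by $\gamma^*_Z\coloneqq\sum_{S\cap T=Z}\gamma_S\gamma_T$, where the sum is over ordered pairs. This weighting is balanced of degree $1$, and $\theta(\gamma^*)=\theta(\gamma)^2$. With the growth process $U_t$ of $\gamma$, define the submodular functions
\[
f_t(S)\coloneqq e^t\,\E f(S\mid U_t),
\]
and put
\[
\varphi(t)\coloneqq\gamma[f_t],\qquad\psi(t)\coloneqq\gamma^*[f_t],\qquad\omega(t)\coloneqq f(V)-f_t(V).
\]
Each player lies outside $U_t$ with probability $e^{-t}$. Lemma~\ref{lem:tools}(i), applied to the distribution of $S\cup U_t$, therefore gives
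\[
\E f(S\cup U_t)\geq e^{-t}f(S)+(1-e^{-t})f(V).
\]
Equivalently, $f(S)\leq f_t(S)+\omega(t)$. Using this for $S$ and $V\setminus S$, we get $g_f\leq g_{f_t}+\omega(t)$. The induction hypothesis for $\gamma^*$ and $f_t$ now yields
\begin{align}
\lambda(f)\leq(3\cdot2^{q-1}-1)\,\psi(t)+\omega(t)\qquad\text{for all }t\geq0. \label{eq:allt}
\end{align}

By Lemma~\ref{lem:tools}(ii),
\[
\frac d{dt}f_t(S)\leq f_t(S)-\sum_T\gamma_Tf_t(S\cap T),
\]
with equality for $S=V$. The case $S=V$ gives $\omega'=\varphi$. Summing over $S$ with weights $\gamma_S$ gives $\frac d{dt}\gamma(f_t)\leq\varphi-\psi$. Together,
\[
\varphi'\leq2\varphi-\psi.
\]
Moreover, $\sum_T\gamma_Tf_t(S\cap T)\geq f_t(S)$ by Lemma~\ref{lem:tools}(i), so $\psi\geq\varphi\geq0$. It follows that $\varphi(t)\leq e^t\varphi(0)$ and $0\leq\omega(t)\leq(e^t-1)\varphi(0)$. Consequently,
\[
\int_0^\infty2e^{-2t}\psi\,dt\leq-2\int_0^\infty(e^{-2t}\varphi)'\,dt=2\varphi(0),
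\qquad
\int_0^\infty2e^{-2t}\omega\,dt\leq\varphi(0).
\]
Since $\varphi(0)=\gamma[f]$, averaging~\eqref{eq:allt} with the density $2e^{-2t}$ proves~\eqref{eq:induction}.
\end{proof}

Suppose that $f$ is replaced by its restriction to $G$ plus its contraction $f(\cdot\mid G)$ on $V\setminus G$. The value of a set $S$ then drops by
\[
\Delta_G(S)\coloneqq f(S)+f(G)-f(S\cap G)-f(S\cup G)\geq0.
\]
We control this loss by a monotone submodular function.

\begin{lemma}[Splitting]\label{lem:splitting}
Let $f$ be submodular on $V\subseteq N$, and let $\mu,\nu$ be balanced weightings on $V$ such that $\mu$ dominates $\nu$. Let $r\in V$, $D\geq0$ and $G\subseteq V$ be such that $\{i:d_\mu(i,r)>D\}$ is contained in $G$ or in $\overline G\coloneqq V\setminus G$. Then
\[
\nu(\Delta_G)\leq2\alpha_0\bigl(\mu[f]+D\,g_f(G)\bigr).
\]
\end{lemma}
\begin{proof}
Subtracting a base from $f$ changes neither side. We may thus assume that $f\geq0$ and $f(V)=0$, so that $\mu[f]=\mu(f)$. It suffices to prove
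\begin{align}
\sum_{S\not\ni r}\nu_S\Delta_G(S)\leq\alpha_0\bigl(\mu(f)+D\,g_f(G)\bigr). \label{eq:half}
\end{align}
Indeed, replace $f(S)$ by $f(V\setminus S)$, and replace $G$ and all sets in $\mu$ and $\nu$ by their complements. This preserves balancedness, $d_\mu$ and the right-hand side of~\eqref{eq:half}, and it exchanges~\eqref{eq:dom1} and~\eqref{eq:dom2}. The left-hand side becomes the sum over $S\ni r$.

We define a vector $x\geq0$ separately on each side $W\in\{G,\overline G\}$. On $W$, let $x$ be a base of the function $Z\mapsto\min\{f(V\setminus Y):Z\subseteq Y\subseteq W\}$, which is monotone and submodular by~\eqref{eq:closure}. Then $x(W)=f(V\setminus W)$, so $x(V)=g_f(G)$. For $Z\subseteq W$ we have
\begin{align}
-f(Z\mid V\setminus W)\leq x(Z)\leq f(V\setminus Z). \label{eq:x}
\end{align}
The second inequality holds by construction, and the first is the second one applied to $W\setminus Z$.

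Again by~\eqref{eq:closure}, the function
\[
\kappa(S)\coloneqq\min\{f(Y)+x(Y):S\cap\overline G\subseteq Y\subseteq\overline G\}
\]
is monotone and submodular on $V$. We claim that
\begin{align}
\Delta_G(S)\leq\kappa(S)\leq f(S)+x(S)\qquad\text{for all }S\subseteq V. \label{eq:kappa}
\end{align}
For $S\cap\overline G\subseteq Y\subseteq\overline G$, two applications of submodularity and~\eqref{eq:x} give
\[
\Delta_G(S)\leq f(S\cap\overline G)-f(S\cap\overline G\mid G)\leq f(Y)-f(Y\mid G)\leq f(Y)+x(Y).
\]
This proves the first inequality of~\eqref{eq:kappa}. For the second, take $Y=S\cap\overline G$ and note that
\[
f(S\cap\overline G)\leq f(S)-f(S\cap G\mid\overline G)\leq f(S)+x(S\cap G).
\]

Theorem~\ref{thm:coverage} provides a coverage function $c$ with $c\leq\kappa\leq\alpha_0c$. Applying~\eqref{eq:dom1} to each of its penalty sets gives $\sum_{S\not\ni r}\nu_Sc(S)\leq\sum_{S\not\ni r}\mu_Sc(S)$. With~\eqref{eq:kappa} we obtain
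\begin{align}
\sum_{S\not\ni r}\nu_S\Delta_G(S)\leq\alpha_0\Bigl(\sum_{S\not\ni r}\mu_Sf(S)+\sum_{i\in V}x_i\,d_\mu(i,r)\Bigr). \label{eq:almost}
\end{align}

It remains to bound the last sum. Let $F_t\coloneqq\{i:d_\mu(i,r)>t\}$. For $t\geq D$ this set lies on one side of the split, so~\eqref{eq:x} gives
\[
\sum_ix_i\,d_\mu(i,r)=\int_0^\infty x(F_t)\,dt\leq D\,g_f(G)+\int_0^\infty f(V\setminus F_t)\,dt.
\]
The last integrand vanishes for $t\geq\deg\mu$. For $t<\deg\mu$, the sets $V\setminus F_t$ are the level sets of the vector $\sum_{S\ni r}\mu_S\one_S$, whose $i$th entry is $\deg\mu-d_\mu(i,r)$. By Lemma~\ref{lem:tools}(i), the last integral is at most $\sum_{S\ni r}\mu_Sf(S)$. Substituting this into~\eqref{eq:almost} proves~\eqref{eq:half}.
\end{proof}

We now combine the two lemmas. To keep the recursion shallow, we choose the sets $X$ and $Y$ by region growing (cf.~Leighton and Rao~\cite{LR}).

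\begin{lemma}[Comparison]\label{lem:comparison}
Let $\alpha_1\coloneqq2000\,\alpha_0L^3$, and let $\mu,\nu$ be balanced weightings on $N$ such that $\mu$ dominates $\nu$. Then $\nu[f]\leq\alpha_1\mu[f]$ for every submodular function $f$ on $N$.
\end{lemma}
\begin{proof}
Adding $\eta>0$ to the $\mu$-weight of every singleton preserves the hypotheses. Since we can let $\eta$ tend to zero, we may assume that $d\coloneqq d_\mu$ is positive on distinct players.

We regard $\mu$ and $\nu$ as weightings on any non-empty $V\subseteq N$ by intersecting all sets with $V$. This preserves degrees, distances and domination. We prove by induction on $|V|$ that every submodular $f$ on $V$ satisfies
\begin{align}
\nu[f]\leq482\,\alpha_0L^2\,\log_{5/4}|V|\cdot\mu[f]. \label{eq:recursion}
\end{align}
As $\log_{5/4}n\leq4L$, this suffices. For $|V|=1$ both sides vanish, so let $m\coloneqq|V|\geq2$.

All balls below are closed balls in $(V,d)$. Let $\rho$ be the least radius of a ball with more than $m/2$ points, and let $r$ be the center of such a ball. Then $\rho>0$. Put $\delta\coloneqq\rho/(10L)$.

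We form clusters as follows. Pick a remaining point, and let $P_j$ be the set of remaining points within distance $j\delta$ of it. Take the least $j\geq0$ with $|P_{j+1}|\leq\frac{10}9|P_j|$. Declare $P_j$ a cluster, delete $P_{j+1}$, and repeat until no point remains. Since $(10/9)^j\leq n$, we always have $j<10L$. Thus each cluster lies in a ball of radius less than $\rho$ and has at most $m/2$ points. Different clusters are at distance at least $\delta$, and the clusters together contain at least $9m/10$ points.

The clusters that meet the ball of radius $\rho$ around $r$ lie within distance $3\rho$ of $r$, and they contain at least $2m/5$ points. Some union $X$ of them satisfies $m/5\leq|X|\leq m/2$: take one with at least $m/5$ points if there is one, and otherwise add clusters until this size is reached. Let $Y$ consist of all clusters outside $X$ and all points at distance more than $4\rho$ from $r$. Then $|Y|\geq2m/5$, and the distance between $X$ and $Y$ is at least $\delta$.

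Lemma~\ref{lem:separation} gives a set $G$ with $X\subseteq G\subseteq V\setminus Y$ and $\rho\,g_f(G)\leq60L^2\mu[f]$. Both $G$ and $V\setminus G$ are non-empty and have at most $4m/5$ elements. Lemma~\ref{lem:splitting} with $D=4\rho$ yields
\begin{align}
\nu(\Delta_G)\leq2\alpha_0(1+240L^2)\,\mu[f]\leq482\,\alpha_0L^2\mu[f]. \label{eq:step}
\end{align}
Let $f_1$ be the restriction of $f$ to $G$, and let $f_2\coloneqq f(\cdot\mid G)$ on $V\setminus G$. Since $f_1(G)+f_2(V\setminus G)=f(V)$, we have
\begin{align*}
\nu[f]&=\nu[f_1]+\nu[f_2]+\nu(\Delta_G),\\
\mu[f]&=\mu[f_1]+\mu[f_2]+\mu(\Delta_G)\geq\mu[f_1]+\mu[f_2].
\end{align*}
Now~\eqref{eq:recursion} follows from~\eqref{eq:step} and the induction hypothesis for $f_1$ and $f_2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Core Elements of Convex Games]\label{thm:main}
Let $(N,v)$ be a convex game with $n\geq2$ players, and let $\alpha\coloneqq2\alpha_1=O(n^{1/3}\log^5n)$. There are an RPS game $(N,w)$ with real weights and $O(n^3)$ reward and penalty sets, and a vector $z\in\core(w)$, such that $w(N)=v(N)$ and
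\begin{align}
z(S)-w(S)\leq z(S)-v(S)\leq\alpha\,\bigl(z(S)-w(S)\bigr)\qquad\text{for all }S\subseteq N. \label{eq:excess}
\end{align}
In particular, \eqref{eq:sandwich} holds, and the profit sharing graph of $w$ has the following properties.
\begin{enumerate}[(i)]
\item Every saturating flow induces a core element of $v$.
\item For every core element $p$ of $v$, some saturating flow induces $z+(p-z)/\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f\coloneqq-v$, and let $\mathcal R$ be the finitely generated cone of all functions $h$ such that $-h$ is an RPS game. We first show that there are $h\in\mathcal R$ and $x\in\R^N$ with
\begin{align}
h(S)\leq f(S)\leq\alpha_1h(S)+x(S)\qquad\text{for all }S\subseteq N, \label{eq:system}
\end{align}
where both inequalities are equalities for $S=N$.

Suppose not. By Farkas' lemma there are multipliers $\mu_S$ and $\nu_S$, non-negative for $S\neq N$, such that $\sum_S\mu_Sf(S)<\sum_S\nu_Sf(S)$ and
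\[
\sum_S\mu_Sh(S)\geq\sum_S\nu_S\bigl(\alpha_1h(S)+x(S)\bigr)\qquad\text{for all }h\in\mathcal R,\ x\in\R^N.
\]
Taking $h=0$ shows that $\sum_{S\ni i}\nu_S=0$ for every player $i$. Taking all additive functions $h$ then shows that $\sum_{S\ni i}\mu_S=0$. After dropping the coordinate $N$, we thus have balanced weightings $\mu$ and $\nu$ of degrees $-\mu_N$ and $-\nu_N$ with
\[
\mu[f]<\nu[f]\qquad\text{and}\qquad\mu[h]\geq\alpha_1\nu[h]\quad\text{for all }h\in\mathcal R.
\]
If $-h$ consists of the single penalty set $A\cup\{r\}$ with penalty $1$, then $\mu[h]$ is the right-hand side of~\eqref{eq:dom1}. If $-h$ consists of the single reward set $A\cup\{r\}$ with reward $1$, then $\mu[h]$ is the right-hand side of~\eqref{eq:dom2}. The same holds for $\nu$ and the left-hand sides. Hence $\mu$ dominates $\alpha_1\nu$, and Lemma~\ref{lem:comparison} gives $\alpha_1\nu[f]\leq\alpha_1\mu[f]$. This is a contradiction.

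Take a solution of~\eqref{eq:system}, and put $z\coloneqq x/(\alpha_1-1)$ and $u\coloneqq z+h$. Then $z(N)=v(N)$, $u(N)=0$ and
\[
u\leq z-v\leq\alpha_1u.
\]
As $\alpha_1>1$, this forces $u\geq0$. So $z$ lies in the core of the RPS game $-h$. Writing $z$ as in~\eqref{eq:decomposition}, we get
\[
u(S)=\sum_Aa_A\bigl(x^A(S)-\one[A\subseteq S]\bigr)+\sum_Bb_B\bigl(\one[B\cap S\neq\emptyset]-y^B(S)\bigr).
\]
Each term is non-negative and submodular, and it vanishes at $\emptyset$ and at $N$.

Kenneth and Krauthgamer~\cite[Theorem~1.4]{KK} proved that every finite sum of non-negative submodular functions on $n$ elements, each vanishing at $\emptyset$, is approximated on all sets within $1\pm\varepsilon$ by a non-negative combination of $O(\varepsilon^{-2}n^3)$ of its terms. We take $\varepsilon=1/3$ and scale by $3/4$. This gives a combination $u'$ of $O(n^3)$ terms with $u/2\leq u'\leq u$. The game $w\coloneqq z-u'$ is an RPS game with $O(n^3)$ sets, since its additive part needs at most $n$ singleton sets. It satisfies $w(N)=v(N)$, $z\in\core(w)$ and~\eqref{eq:excess}.

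The first inequality of~\eqref{eq:excess} says that $w\geq v$, so $\core(w)\subseteq\core(v)$. If $p\in\core(v)$, then $p'\coloneqq z+(p-z)/\alpha$ satisfies $p'(N)=w(N)$ and
\[
p'(S)\geq z(S)-\frac{z(S)-v(S)}{\alpha}\geq w(S)\qquad\text{for all }S\subseteq N.
\]
Thus $p'\in\core(w)$. Statements (i) and (ii) now follow from Theorem~\ref{thm:ghk}.
\end{proof}

For a convex game $v$, the payments $p(S)$ with $p\in\core(v)$ fill an interval of length $v(N)-v(S)-v(N\setminus S)=g_{-v}(S)$. Therefore~\eqref{eq:sandwich} implies
\begin{align}
g_{-w}\leq g_{-v}\leq\alpha\,g_{-w}. \label{eq:widths}
\end{align}
For an RPS game $w$, the width $g_{-w}(S)$ is the total weight of the reward and penalty sets that meet both $S$ and $N\setminus S$. In other words, $g_{-w}$ is a hypergraph cut function. If $f$ is \emph{symmetric}, that is, $f(S)=f(N\setminus S)$ for all $S$, then $g_f=2f$. Applying Theorem~\ref{thm:main} to $v=-f$ thus gives the following.

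\begin{corollary}
Every symmetric submodular function $f$ on $N$ with $f(\emptyset)=0$ is approximated within a factor of $O(n^{1/3}\log^5n)$ by the cut function of a non-negatively weighted hypergraph on $N$.\qed
\end{corollary}

The same observation shows that the exponent in Theorem~\ref{thm:main} cannot be lowered.

\begin{theorem}[Optimality]
The factor $\alpha$ in Theorem~\ref{thm:main} cannot be replaced by $o(n^{1/3}/\log^2n)$, even if any number of reward and penalty sets is allowed.
\end{theorem}
\begin{proof}
Beideman et al.~\cite{BCCX} proved that there are symmetric submodular functions $f$ on $n$ elements, with $f(\emptyset)=0$, that cannot be approximated within a factor of $o(n^{1/3}/\log^2n)$ by hypergraph cut functions. We apply~\eqref{eq:widths} to $v=-f$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:outlook}

Profit sharing graphs describe the cores of RPS games exactly. We have shown that graphs of polynomial size describe the cores of all convex games from the inside, up to a factor of $n^{1/3+o(1)}$, and that this is the correct order in the worst case. The same exponent governs the approximation of monotone submodular functions by coverage functions and of symmetric submodular functions by hypergraph cuts.

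We have not optimized the constants or the logarithmic factors, and the correct power of the logarithm remains open. A second question is how to find the graph. System~\eqref{eq:system} is a linear program whose size is polynomial in the table of $v$, but exponential in $n$. For Theorem~\ref{thm:coverage}, polynomially many value queries cannot suffice, because they leave a factor of $\Omega(\sqrt n/\log n)$ (cf.~\cite{GHIM}). It would be interesting to know whether the factor $n^{1/3+o(1)}$ can be reached in polynomial time for explicitly given games, such as those that come from linear matroids.

\end{document}
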